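# Trembling Hands in Simultaneous 2nd Price Item Auctions: When No-Underbidding Follows from Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare guarantees for simultaneous 2nd price auctions (S2PA) rest on assumptions about bids. For submodular valuations, no overbidding gives a price of anarchy (PoA) of $1/2$, and Feldman and Shabtai showed that adding no underbidding gives $2/3$. We ask when these assumptions can be derived instead.

We study Bayes Nash equilibria that survive small trembles, drawn independently for every bidder and item. Valuations are independent with finite support, bids lie on a grid whose step tends to zero, and each bidder bids only on a publicly known set of items that interest her. Such equilibria always exist. Their efficiency is governed by the *overlap* $d$, the largest number of items that interest two given bidders.

For submodular valuations, the PoA is exactly $2/3$ when $d=1$, and exactly $1/(d+1)$ for every $d\ge2$. When $d=1$, both assumptions hold in expectation, up to the grid step. When $d=2$, the PoA is only $1/2$ even if no overbidding is also imposed. For XOS valuations the PoA is exactly $1/2$ when $d=1$ and arbitrarily bad when $d=2$. For subadditive valuations it is arbitrarily bad already when $d=1$.

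## 1 Introduction

In a simultaneous 2nd price auction, $n$ bidders place separate bids on $m$ items. Each item goes to its highest bidder at the second highest bid. Bidders have values for sets of items, so they must bid strategically. The usual measure of performance is the *price of anarchy* (PoA), the worst ratio between equilibrium welfare and optimal welfare.

**PoA of S2PA: Background.** With no restriction on bids, the PoA is zero even for one item. Christodoulou et al. [4] therefore assumed *no overbidding* (NOB), and proved a bound of $1/2$ for independent XOS valuations. Versions of NOB also underlie the bounds for subadditive valuations [2, 5] and for monotone valuations [11]. The assumption cannot be replaced by the elimination of dominated strategies: Feldman et al. [5] give an equilibrium in undominated strategies with an $O(1/n)$ fraction of the optimal welfare. Noise is known to restore efficiency in large markets with many copies of each item [6]. Here each item has a single copy.

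Feldman and Shabtai [7] proposed a second assumption, *no underbidding* (NUB), under which losing bids are at least marginal values. They proved that NOB and NUB together give a tight bound of $2/3$ for submodular valuations.

### 1.1 Deriving the Assumptions

The following variant of an example from [4] shows the role of NUB.

**Example 1.1.** There are three unit-demand bidders and three items, indexed modulo 3. Bidder $i$ values item $i$ at 1 and item $i+1$ at 2. She bids 1 on item $i$ and 0 elsewhere. This is an equilibrium that satisfies NOB and has half the optimal welfare. It violates NUB, since the marginal value of item $i+1$ to bidder $i$ is 1.

The argument for NUB in [7] is that such a bid is weakly dominated *once all bids on the other items are held fixed*. This suggests an equilibrium refinement in the spirit of Selten [13]. Let every bid, independently, be replaced by a random bid with small probability, and let this probability tend to zero. We call the limiting equilibria *item-perfect*. On a fine grid, the equilibrium of Example 1.1 is not item-perfect.

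When bids are random, however, the other items cannot be held fixed. A small change in a bid matters only if the bid is pivotal. Being pivotal on one item is information about the opponents, and hence about the other items. It is therefore unclear whether either assumption follows.

**Main Question.** *When do no underbidding and no overbidding follow from item-by-item trembles, and what is the PoA of S2PA if neither is assumed?*

### 1.2 Our Contribution

Each bidder $i$ has a publicly known *interest set* $I_i$. She has no value for other items and does not bid on them. A market has *overlap* $d$ if $|I_i\cap I_k|\le d$ for all $i\ne k$. Every market has overlap $m$.

Overlap 1 allows any number of items per bidder and of bidders per item. It includes markets in which bidders are the vertices and items the edges of a simple graph, a model studied in fair division [3].

Throughout, valuations are independent with finite support, and bids are multiples of a step $\varepsilon$. PoA values refer to the limit $\varepsilon\to0$.

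**Submodular valuations.** With overlap 1, every bid in an item-perfect equilibrium is within $\varepsilon$ of the item's expected marginal value (Theorem 4.1). Both NOB and NUB follow in expectation, up to the grid step. With overlap $d$, NOB holds in the same sense up to a factor $d$ (Theorem 4.2).

**Theorem [submodular valuations]:** The Bayesian PoA of item-perfect equilibria is

- exactly $2/3$ for overlap 1 (Corollary 5.1 and Example 5.1);
- exactly $1/(d+1)$ for overlap $d\ge2$ (Corollary 5.2 and Theorem 5.2).

For overlap 2, restricting further to equilibria that satisfy NOB gives exactly $1/2$ (Theorem 5.2).

Thus, with overlap 1, the $2/3$ bound of [7] holds with neither assumption. Once two bidders may share two items, trembles do not improve the worst-case bound given by NOB.

**Beyond submodular valuations.** We also determine the PoA for the larger complement-free classes.

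**Theorem [XOS and subadditive valuations]:** For XOS valuations, the Bayesian PoA of item-perfect equilibria is exactly $1/2$ for overlap 1, and zero for overlap 2 (Section 6). For subadditive valuations it is zero for overlap 1 (Section 7).

| | Submodular | XOS | Subadditive |
|---|---|---|---|
| **Overlap 1** | $2/3$ | $1/2$ | $0$ |
| **Overlap $d\ge 2$** | $1/(d+1)$ | $0$ | $0$ |

*Table 1: Bayesian PoA of item-perfect equilibria under independent valuations, with neither NOB nor NUB assumed. All entries are tight.*

The tight examples for overlap 1 have full information. The submodular and XOS examples for overlap $d\ge2$ use private information, and we do not determine the full-information PoA in these two cases.

**Equilibrium existence.** Equilibria satisfying the conditions of [7] are shown there to exist under full information with XOS valuations. Existence is not established there for the Bayesian setting. Item-perfect equilibria exist in every market of our model (Observation 3.1), so the guarantees above are never vacuous.

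### 1.3 Our Techniques

Our starting point is that an optimal bid equals the expected marginal value conditional on being pivotal. Bidding expected marginal values is familiar from the study of a single bidder facing random prices [9, 10, 14]. Turning this condition into welfare bounds takes two probabilistic lemmas.

**Conditioning on being pivotal.** We couple the outcome conditional on winning an item with the outcome conditional on being pivotal on it, so that only one opponent's bids change. The coupling is similar in spirit to the stochastic covering property [12]. One opponent affects at most $d$ items, and submodularity converts this into the factor $d$.

**Revenue.** As in [7], the $2/3$ bound combines a smoothness inequality with the revenue guarantee $\mathrm{REV}\ge\mathrm{OPT}-\mathrm{SW}$. Their proof of the latter compares marginal values and losing bids on the items of the realized optimal allocation. We control only a bidder's expected marginal values given her own type and bid, while the optimal allocation depends on all types. We bridge this gap with a resampling lemma: the highest bid that loses against an independent redraw of the opponents is stochastically dominated by the second highest bid.

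**Bad equilibria.** Our examples use sets of bids that are closed under best responses [1]. For overlap $d\ge2$, rare types determine what a bidder infers from being pivotal. The use of rare types to sustain equilibria goes back to [8]. The examples persist under every sufficiently small tremble.

## 2 Preliminaries

### 2.1 Auctions

**Markets.** There are $n\ge2$ bidders and $m$ items. Bidder $i$ has an interest set $I_i\subseteq[m]$ and a private valuation, or *type*, $v_i$. Types are drawn independently from commonly known distributions with finite support. Each valuation is monotone, with $v_i(\emptyset)=0$ and $v_i(S)=v_i(S\cap I_i)$. We write $v(j\mid S)=v(S\cup\{j\})-v(S)$.

**S2PA.** Bids lie in $B=\{0,\varepsilon,2\varepsilon,\dots,H\}$, where $H>0$ is at least every single-item value $v_i(\{j\})$. Bidder $i$ chooses $b_i\in B^m$ with $b_{ij}=0$ for $j\notin I_i$. Each item goes to its highest bidder, with ties broken in favor of the smaller index. The winner pays the second highest bid, and utilities are quasi-linear.

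Let $S_i(\mathbf b)$ be the set of items of $I_i$ that bidder $i$ wins. A bid profile satisfies NOB if $\sum_{j\in S_i(\mathbf b)}b_{ij}\le v_i(S_i(\mathbf b))$ for all $i$.

**Equilibria.** A strategy maps each type to a distribution over bid vectors. A strategy profile is a *mixed Bayes Nash equilibrium* (MBNE) if every type uses only best responses. We write $\mathrm{SW}$ and $\mathrm{REV}$ for its expected welfare and revenue.

For each valuation profile $\mathbf v$, fix an optimal allocation with $S_i^*(\mathbf v)\subseteq I_i$, possibly leaving items unallocated. Let $\mathrm{OPT}=\mathbb E\sum_i v_i(S_i^*(\mathbf v))$.

### 2.2 Valuation Classes

A valuation is

- *unit-demand* if $v(S)=\max_{j\in S}v(\{j\})$;
- *submodular* if $v(j\mid S)\ge v(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$;
- *XOS* if it is a maximum of nonnegative additive functions, called *clauses*;
- *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

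Each class is contained in the next. All valuations in this paper are subadditive.

**Lemma 2.1.** *Let $S$ be a set of items.*

*(a) If $v$ is XOS, then $\sum_{j\in S}v(j\mid S\setminus\{j\})\le v(S)$.*

*(b) If $v$ is submodular, and each $j\in S$ is given a set $D_j\ni j$ of size at most $d$, then $\sum_{j\in S}v(j\mid S\setminus D_j)\le d\cdot v(S)$.*

*Proof.* (a) Let $a$ be a clause with $a(S)=v(S)$. Then $v(S\setminus\{j\})\ge v(S)-a_j$, so the $j$th term is at most $a_j$.

(b) Order $S$ uniformly at random. The marginal values of the items given their predecessors are nonnegative and sum to $v(S)$. With probability at least $1/d$, item $j$ comes first in $D_j\cap S$. Its predecessors then lie in $S\setminus D_j$, so its marginal value is at least $v(j\mid S\setminus D_j)$. Take expectations. ∎

### 2.3 A Utility Bound

The next lemma is the standard smoothness argument. We include the proof for completeness.

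**Lemma 2.2 (based on [4]).** *Every MBNE satisfies*
$$\mathrm{SW}-\mathrm{REV}\ \ge\ \mathrm{OPT}-\mathbb E\Big[\sum_i\sum_{j\in S_i(\mathbf b)}b_{ij}\Big].$$

*Proof.* Let bidder $i$, of type $v_i$, sample $\mathbf v_{-i}$ from the prior and bid $H$ on $T=S_i^*(\mathbf v)$ and 0 elsewhere. She faces $\mathbf b'_{-i}$, where $\mathbf b'$ is an equilibrium bid profile independent of $\mathbf v$.

Items she wins outside $T$ are free. An item $j\in T$ that she loses has a competing bid of $H\ge v_i(\{j\})$. By subadditivity, her utility is therefore at least $v_i(T)-\sum_{j\in T}\max_k b'_{kj}$.

The deviation is not profitable, and the sets $S_i^*(\mathbf v)$ are disjoint. Hence the total expected utility, $\mathrm{SW}-\mathrm{REV}$, is at least $\mathrm{OPT}-\mathbb E\sum_j\max_kb'_{kj}$. The last sum is the sum of the winning bids. ∎

## 3 Item-Perfect Equilibria

**Definition 3.1 (Tremble).** A *tremble* $\tau$ assigns a probability $\tau_{ij}(x)>0$ to every bidder $i$, item $j\in[m]$ and bid $x\in B$, with $|\tau_{ij}|:=\sum_x\tau_{ij}(x)<1$. Under $\tau$, the bid $b_{ij}$ is replaced by $x$ with probability $\tau_{ij}(x)$, independently for all $(i,j)$. The auction is run on the resulting *realized* bids. We write $|\tau|=\max_{i,j}|\tau_{ij}|$.

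**Definition 3.2 (Item-perfect equilibrium).** A strategy profile is *item-perfect* if it is a limit of MBNEs under trembles $\tau^1,\tau^2,\dots$ with $|\tau^\ell|\to0$.

**Observation 3.1.** *Every market has an item-perfect equilibrium, and every item-perfect equilibrium is an MBNE of the auction without trembles.*

*Proof.* The game under each tremble is finite, so it has an MBNE. Strategy profiles form a compact set, and expected utilities are continuous in the profile and the tremble. ∎

The welfare of an item-perfect equilibrium is evaluated without trembles. For a given market, take the worst ratio $\mathrm{SW}/\mathrm{OPT}$ over item-perfect equilibria, and then its $\liminf$ as $\varepsilon\to0$. The PoA of a class of markets is the infimum of this quantity over the class.

### 3.1 Pivotal Bids

Fix a bidder $i$, her type $v$, her bid vector $b$, and the strategies of the others. Let $\beta_{kj}$ be the realized bid of bidder $k$ on item $j$, and let $S$ be the set of items of $I_i$ that $i$ wins. For $j\in I_i$, define
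$$p_j=\max_{k\ne i}\beta_{kj},\qquad t_j=\max_{k\ne i}\big(\beta_{kj}+\varepsilon\cdot\mathbf 1[k<i]\big),\qquad M_j=v(j\mid S\setminus\{j\}).$$
Bidder $i$ wins $j$ exactly when her realized bid is at least $t_j$, and she then pays $p_j\in[t_j-\varepsilon,t_j]$. None of $p_j,t_j,M_j$ depends on $b_j$. Also, $0\le M_j\le v(\{j\})\le H$.

Raising $b_j$ from $x-\varepsilon$ to $x$ therefore changes her expected utility by
$$(1-|\tau_{ij}|)\cdot\mathbb E\big[(M_j-p_j)\,\mathbf 1[t_j=x]\big].\tag{1}$$

**Lemma 3.1.** *Let $b$ be a best response under a tremble, and let $j\in I_i$.*

*(a) If $b_j>0$, then $\mathbb E[M_j\mid t_j=b_j]\ge b_j-\varepsilon$.*

*(b) If $b_j<H$, then $\mathbb E[M_j\mid t_j=b_j+\varepsilon]\le b_j+\varepsilon$.*

*Proof.* For $x\in B\setminus\{0\}$, the event $t_j=x$ has positive probability. Indeed, it occurs if every $k<i$ trembles to $x-\varepsilon$ and every $k>i$ trembles to $x$. Expression (1) is nonnegative at $x=b_j$ and nonpositive at $x=b_j+\varepsilon$. Now use $t_j-\varepsilon\le p_j\le t_j$. ∎

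### 3.2 Constructing Item-Perfect Equilibria

All our examples have rational values, and we use grids that contain all single-item values. Such grids can be arbitrarily fine. Call a bid vector *conservative* for $v$ if $b_j\le v(\{j\})$ for all $j$, and *truthful* if equality holds for all $j$.

**Lemma 3.2.** *Suppose all single-item values lie on the grid. Under every tremble, every type has a conservative best response.*

*Now give each type $v$ of each bidder $i$ a nonempty set $X_{i,v}$ of bid vectors. There is an item-perfect equilibrium supported on these sets if either condition holds:*

*(i) Under every sufficiently small tremble, against every profile supported on the sets, every type has a best response in its set.*

*(ii) For each additive type, the set consists of its truthful vector. For every other type, without trembles and against every profile supported on the sets, no conservative vector outside its set is a best response.*

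*Proof.* If $x>v(\{j\})$, then (1) is nonpositive, since $p_j\ge x-\varepsilon\ge v(\{j\})\ge M_j$ on the event $t_j=x$. This proves the first claim. If $v$ is additive and $x\le v(\{j\})$, then (1) is nonnegative. So truthful bidding is always a best response for an additive type.

Assume (i). Under a small tremble, the game restricted to the sets has an MBNE. By (i), it is an MBNE of the unrestricted game under that tremble. Take a limit point as the tremble vanishes.

Assume (ii). For a non-additive type, the loss from using a conservative vector outside its set, relative to a best response, is positive and continuous on a compact set of profiles. It is thus bounded away from zero, and it stays positive under all small trembles. Hence the type's conservative best responses lie in its set, and (i) holds. ∎

## 4 Bids in Item-Perfect Equilibria

We keep the notation of Section 3.1. A bid vector used with positive probability in an item-perfect equilibrium is a best response in all but finitely many of the approximating equilibria. Inequalities between expectations that hold for best responses under trembles therefore pass to the limit.

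### 4.1 Overlap 1

**Theorem 4.1.** *Suppose bidder $i$ shares at most one item with each other bidder. Then $M_j$ and $t_j$ are independent, with or without trembles. Moreover,*
$$|b_j-\mathbb E[M_j]|\le\varepsilon\qquad\text{for all }j\in I_i$$
*whenever $b$ is a best response under a tremble, or is used in an item-perfect equilibrium.*

*Proof.* Each opponent's intended bids on $I_i$ are zero, except on at most one item. Opponents and trembles are independent. Hence the realized bids $\beta_{kj}$, for $k\neq i$ and $j\in I_i$, are mutually independent. Now $t_j$ depends only on bids on $j$, while $M_j$ depends only on bids on $I_i\setminus\{j\}$. So the two are independent.

We may therefore drop the conditioning in Lemma 3.1. The missing inequalities at $b_j=0$ and $b_j=H$ follow from $0\le M_j\le H$. The claim for item-perfect equilibria follows by passing to the limit. ∎

Both assumptions now follow, in expectation and up to the grid step.

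**Corollary 4.1.** *Let such a bidder, of type $v$, use $b$ in an item-perfect equilibrium.*

*(a) (No underbidding.) For all $j\in I_i$, $\ \mathbb E[v(j\mid S)]\le(b_j+\varepsilon)\Pr[j\notin S]$.*

*(b) (No overbidding.) If $v$ is XOS, then $\mathbb E\big[\sum_{j\in S}b_j\big]\le\mathbb E[v(S)]+\varepsilon\,\mathbb E|S|$.*

*Proof.* The event $\{j\in S\}=\{t_j\le b_j\}$ is independent of $M_j$. For (a), note that $v(j\mid S)=M_j\mathbf 1[j\notin S]$. For (b), sum the inequality $(b_j-\varepsilon)\Pr[j\in S]\le\mathbb E[M_j\mathbf 1[j\in S]]$ over $j$ and apply Lemma 2.1(a). ∎

The following partial converse supplies all our examples with overlap 1.

**Lemma 4.1.** *Consider a full-information market with overlap 1, and a partition of the items into sets $A_i\subseteq I_i$. Put*
$$\bar b_{ij}=v_i(j\mid A_i\setminus\{j\}),\qquad \bar p_{ij}=\max_{k\ne i}\bar b_{kj}.$$
*Suppose each $A_i$ is the unique maximizer of $v_i(S)-\sum_{j\in S}\bar p_{ij}$ over $S\subseteq I_i$. Then, on every sufficiently fine grid containing the single-item values, some item-perfect equilibrium always gives $A_i$ to bidder $i$.*

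*Proof.* Let $\Delta>0$ be the smallest margin by which any $A_i$ beats another bundle, and let $\varepsilon<\Delta/(4m)$. Let $X_i$ consist of the conservative vectors within $2\varepsilon$ of $\bar b_i$ in every coordinate. It contains $\bar b_i$ rounded down to the grid.

Comparing $A_i$ with $A_i\setminus\{j\}$ gives $\bar b_{ij}-\bar p_{ij}\ge\Delta>4\varepsilon$ for $j\in A_i$. So all bids from these sets yield the allocation $(A_i)_i$. Against such bids, every other bundle is worse than $A_i$ for bidder $i$ by at least $\Delta-2m\varepsilon\ge\Delta/2$.

A tremble $\tau$ changes expected utilities by $O(|\tau|)$. A conservative best response under $\tau$ must therefore obtain $A_i$ with probability $1-O(|\tau|)$, uniformly over profiles supported on the sets. Thus $\mathbb E[M_j]=\bar b_{ij}+O(|\tau|)$. By Theorem 4.1, this response lies in $X_i$ when $|\tau|$ is small. Apply Lemma 3.2(i). ∎

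### 4.2 Overlap $d$

**Lemma 4.2.** *Let $Y=(Y_1,\dots,Y_r)$ have independent coordinates with finite support. Let $E_k$ be an event determined by $Y_k$, and suppose $E=\bigcup_kE_k$ has positive probability. Then $Y$ can be coupled with a vector $Y'$, distributed as $Y$ conditioned on $E$, so that they differ in at most one coordinate.*

*Proof.* We use induction on $r$, the case $r=1$ being trivial. Let $\pi=\Pr[E_1]$ and $\pi'=\Pr[E_1\mid E]\ge\pi$.

- With probability $\pi$, draw $Y_1=Y_1'$ conditioned on $E_1$. Give both vectors the same unconditioned draw of the other coordinates.
- With probability $\pi'-\pi$, draw $Y_1$ conditioned on the complement of $E_1$, and $Y_1'$ conditioned on $E_1$. Again use one unconditioned draw for the other coordinates.
- With probability $1-\pi'$, draw $Y_1=Y_1'$ conditioned on the complement of $E_1$. Couple the other coordinates by induction, using the event $E_2\cup\dots\cup E_r$. This event has positive probability when $\pi'<1$.

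Both vectors have the required distributions, and they differ in at most one coordinate. ∎

**Theorem 4.2.** *In a market with overlap $d$, let a bidder of submodular type $v$ use $b$ in an item-perfect equilibrium. Then*
$$\mathbb E\Big[\sum_{j\in S}b_j\Big]\le d\cdot\mathbb E[v(S)]+\varepsilon\,\mathbb E|S|.$$

*Proof.* Define $\widehat M_j=\max\{v(j\mid S\setminus D): j\in D,\ |D|\le d\}$. We claim that every best response under a tremble satisfies
$$(b_j-\varepsilon)\Pr[t_j\le b_j]\le\mathbb E\big[\widehat M_j\,\mathbf 1[t_j\le b_j]\big]\qquad\text{for all }j\in I_i.\tag{2}$$
This is trivial if $b_j=0$, so assume $b_j>0$.

Split the opponents' realized bids on $I_i$ into blocks. For each opponent $k$, her bids on $I_i\cap I_k$ form one block, and each of her bids on $I_i\setminus I_k$ forms its own block. The blocks are independent, and each involves at most $d$ items. Let $Y_k$ be the block containing $\beta_{kj}$. Let $Z$ consist of all remaining blocks and of bidder $i$'s own trembles.

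The event $t_j\le b_j$ places a separate condition on each $Y_k$. Given this event, the $Y_k$ and $Z$ are still independent. Moreover, $t_j=b_j$ then holds exactly when $\beta_{kj}+\varepsilon\mathbf 1[k<i]=b_j$ for some $k$.

Apply Lemma 4.2 to the conditioned blocks $Y_k$, using the same $Z$ on both sides. We obtain a bundle $S$ distributed as given $t_j\le b_j$, and a bundle $S'$ distributed as given $t_j=b_j$. They agree outside a set $D\ni j$ of at most $d$ items. By submodularity,
$$v(j\mid S'\setminus\{j\})\le v(j\mid S\setminus D)\le\widehat M_j.$$
Together with Lemma 3.1(a), this gives
$$b_j-\varepsilon\le\mathbb E[M_j\mid t_j=b_j]\le\mathbb E[\widehat M_j\mid t_j\le b_j],$$
which proves (2).

Inequality (2) passes to the limit, where $t_j\le b_j$ means $j\in S$. Sum over $j$ and apply Lemma 2.1(b). ∎

## 5 S2PA with Submodular Valuations

### 5.1 Submodular Valuations with Overlap 1

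We begin with the resampling lemma, which concerns a single item. Rank bids as the auction does, first by amount and then by bidder index. Write $\succ$ for "ranks above".

**Lemma 5.1.** *Let $x=(x_1,\dots,x_n)$ consist of independent random bids in $B$, and let $x'$ be an independent copy. Call $x_i$* beaten *if $x'_k\succ x_i$ for some $k\ne i$. Let $L$ be the largest beaten entry of $x$, or 0 if there is none. Then $L$ is stochastically dominated by the second highest entry of $x$.*

*Proof.* Fix $y\ge0$, and call a bid *high* if it exceeds $y$. Let $E$ be the set of pairs $(x,x')$ in which some high entry of $x$ is beaten. Let $F$ be the set in which $x$ has at least two high entries. We must show that $\Pr[E]\le\Pr[F]$. It suffices to give a probability-preserving injection from $E\setminus F$ into $F\setminus E$.

Take $(x,x')\in E\setminus F$. Then $x$ has exactly one high entry $x_i$, and $K=\{k\ne i:x'_k\succ x_i\}$ is nonempty. Form $(z,z')$ by exchanging some coordinates of $x$ and $x'$:

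- *Case 1: $x'_k\succ x'_i$ for all $k\in K$.* Exchange the coordinates in $K$.
- *Case 2: $x'_i\succ x'_k$ for some $k\in K$.* Exchange the coordinates in $K\cup\{i\}$.

Exchanging coordinates preserves the probability of a pair.

In both cases, the high entries of $z$ are exactly those in $J=K\cup\{i\}$, and each ranks at least as high as $x_i$. For $k\ne i$, the entry $z'_k$ ranks below $x_i$: it is either a bid $x_k$ that is not high, or a bid $x'_k$ with $k\notin K$. Finally, $z'_i$ ranks below $z_k$ for all $k\in K$. So no high entry of $z$ is beaten, and $(z,z')\in F\setminus E$.

For injectivity, let $i_0$ be the index of the lowest-ranked high entry of $z$. In Case 1, $i_0=i$, and $z'$ has no high entry in $J\setminus\{i_0\}$. In Case 2, $i_0\ne i$, and $z'_i=x_i$ is such an entry. Hence $(z,z')$ determines the case. It then determines the exchanged set, which is $J\setminus\{i_0\}$ in Case 1 and $J$ in Case 2. ∎

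**Theorem 5.1.** *With submodular valuations and overlap 1, every item-perfect equilibrium satisfies $\mathrm{REV}\ge\mathrm{OPT}-\mathrm{SW}-m\varepsilon$.*

*Proof.* Let $(\mathbf v,\mathbf b)$ and $(\mathbf v',\mathbf b')$ be independent plays of the equilibrium, and put $R_i=S_i(b_i,\mathbf b'_{-i})$. By independence across bidders, $\sum_i\mathbb E[v_i(R_i)]=\mathrm{SW}$. Let $L_j$ be the variable of Lemma 5.1 for the bids on item $j$. Then
$$\begin{aligned}
\mathrm{OPT}-\mathrm{SW}&=\sum_i\mathbb E\big[v_i(S_i^*(\mathbf v))-v_i(R_i)\big]\\
&\le\sum_i\mathbb E\Big[\sum_{j\in S_i^*(\mathbf v)}v_i(j\mid R_i)\Big]\\
&\le\sum_i\mathbb E\Big[\sum_{j\in S_i^*(\mathbf v)}(b_{ij}+\varepsilon)\,\mathbf 1[j\notin R_i]\Big]\\
&\le\sum_j\mathbb E[L_j]+m\varepsilon\\
&\le\mathrm{REV}+m\varepsilon.
\end{aligned}$$
The first inequality uses monotonicity and submodularity. The second is Corollary 4.1(a), applied conditionally on $(\mathbf v,\mathbf b)$. The third holds because the sets $S_i^*(\mathbf v)$ are disjoint, and $j\in I_i\setminus R_i$ means that $b_{ij}$ is beaten. The last is Lemma 5.1. ∎

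**Corollary 5.1.** *With submodular valuations and overlap 1, every item-perfect equilibrium satisfies $\mathrm{SW}\ge\frac23(\mathrm{OPT}-m\varepsilon)$.*

*Proof.* Lemma 2.2 and Corollary 4.1(b) give $\mathrm{SW}-\mathrm{REV}\ge\mathrm{OPT}-\mathrm{SW}-m\varepsilon$. Add Theorem 5.1. ∎

A cyclic version of the tight example in [7] shows that the constant cannot be improved.

**Example 5.1.** There are three unit-demand bidders and three items, indexed modulo 3, with $I_i=\{i,i+1\}$. Bidder $i$ values item $i$ at 2 and item $i+1$ at $3-\delta$, for a rational $\delta\in(0,1)$.

Take $A_i=\{i\}$ in Lemma 4.1. Bidder $i$ faces prices $1-\delta$ on item $i$ and 2 on item $i+1$. Her utility is $1+\delta$ from $\{i\}$, $1-\delta$ from $\{i+1\}$, and 0 from the other two bundles. The lemma gives an item-perfect equilibrium with $\mathrm{SW}/\mathrm{OPT}=2/(3-\delta)$.

**Remark.** The bound tolerates a few exceptions. Let $N$ be the set of bidders who share at least two items with some opponent. For $i\in N$, both her winning bids and $v_i(S_i^*(\mathbf v))$ total at most $H|I_i|$. Using these estimates in place of Corollary 4.1 gives
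$$\mathrm{SW}\ge\tfrac23\Big(\mathrm{OPT}-m\varepsilon-H\sum_{i\in N}|I_i|\Big).$$
If the interest sets are independent uniformly random sets of size $\ell$, the last term has expectation at most $H\ell^5n^2/m^2$. This stays bounded as the market grows, provided $H$ and $\ell$ are fixed and $n=O(m)$.

### 5.2 Submodular Valuations with Overlap $d\ge2$

Lemma 2.2 and Theorem 4.2 give $\mathrm{SW}\ge\mathrm{OPT}-d\cdot\mathrm{SW}-m\varepsilon$, and hence the following.

**Corollary 5.2.** *With submodular valuations and overlap $d$, every item-perfect equilibrium satisfies $\mathrm{SW}\ge\frac1{d+1}(\mathrm{OPT}-m\varepsilon)$.*

Lemma 2.2 also gives $\mathrm{SW}\ge\mathrm{OPT}/2$ under NOB. One construction shows that both bounds are tight.

**Theorem 5.2.** *Let $d\ge2$ and $\delta>0$. For each statement below, there is a market with submodular valuations and overlap $d$ in which it holds on arbitrarily fine grids.*

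*(a) Some item-perfect equilibrium has $\mathrm{SW}\le(\frac1{d+1}+\delta)\mathrm{OPT}$.*

*(b) Some item-perfect equilibrium satisfies NOB in every realization and has $\mathrm{SW}\le(\frac12+\delta)\mathrm{OPT}$.*

In the construction, a bidder $h$ bids high on $d$ items, because whenever one is expensive the others are out of reach. Two other bidders want these items but bid almost nothing, because whenever they can win, each has a cheap alternative.

*Proof.* Fix a rational $\eta\in(0,\frac14)$, and set
$$\rho=\frac{\eta}{2d},\qquad a=\frac{\rho\eta}{6d},\qquad w=1-2\eta.$$
Note that $5ad<\rho\eta<w$. Use any grid that contains $a$ and all single-item values.

**The market.** Partition $D=\{1,\dots,d\}$ into $q$ groups. The items are those of $D$, together with one extra item $z_G$ for each group $G$. There are five bidders.

- Bidder $s$ is interested in the extra items. She is additive, with value $\eta$ for each.
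- Bidder $g$ is interested in $D$. For each $j\in D$, with probability $\rho$ she has *type $j$*: she is additive, with value $1-\eta$ for $j$ and 2 for every other item of $D$. With the remaining probability her valuation is zero.
- Bidder $h$ is interested in all items. With probability $\eta$ her valuation is zero. Otherwise she has her *main* type, whose value for $S$ is the number of groups $G$ such that $S$ meets $G\cup\{z_G\}$.
- Two *challengers* are interested in $D$. Their *home sets* are $\{1,\dots,d-1\}$ and $\{d\}$. With probability $1-\eta$, a challenger with home set $A$ has her *main* type, $w\cdot\min\{|S\cap D|,|A|\}$.

With the remaining probability $\eta$, a challenger has one of the following additive types, chosen uniformly. Here $A'$ is the home set of the *other* challenger.

- (T1) Value $3a$ per item on $A'$, and $5a$ on $D\setminus A'$.
- (T2) Value 0 per item on $A'$, and $2a$ on $D\setminus A'$.
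- (T3) One type for each $R\subseteq D$ with $|R|=|A'|$: value 0 per item on $R$, and $5a$ on $D\setminus R$.

All valuations are submodular, and any two bidders share at most $d$ items.

**The bid sets.** Additive types bid truthfully. The main type of $h$ uses conservative vectors that are at least $1-\eta$ on every item of $D$ and lose every extra item to $s$. A main challenger bids in $[3a,5a]$ on her home set and in $[0,2a]$ on the rest of $D$. We verify condition (ii) of Lemma 3.2.

**Bidder $h$.** The utility of her main type is a sum over groups, so fix a group $G$. Suppose she bids 1 on $G$ and 0 on $z_G$. If $g$ has the zero valuation, she wins $G$ and pays at most $5ad$. If $g$ has a type $j\in G$, she wins $j$ and gains $\eta$. Otherwise she wins nothing from this group. Her expected utility from the group is thus at least
$$1-d\rho+|G|\rho\eta-5ad\ >\ 1-d\rho+(|G|-1)\rho\eta\ \ge\ 1-\eta/2.$$

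A vector that wins $z_G$ does so always, and yields at most $1-\eta$. Now consider a conservative vector that loses $z_G$ and bids below $1-\eta$ on some $j\in G$. It yields at most 1 when $g$ has the zero valuation, at most $\eta$ when $g$ has a type in $G\setminus\{j\}$, and nothing otherwise. In total it yields at most $1-d\rho+(|G|-1)\rho\eta$. So neither kind of vector is a best response.

**The challengers.** Consider a main challenger with home set $A$. Her conservative bids are at most $w<1-\eta$, so they win nothing unless both $h$ and $g$ have the zero valuation. That event has positive probability and is independent of the other challenger. On it, the prices are the other challenger's bids.

For each such price vector, there is a unique set $R$ of $|A|$ cheapest items. All prices are below $w$, and those outside $R$ are positive. So $R$ is her unique optimal bundle. It equals $A$ when the other challenger has the main type, (T1) or (T2).

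The vector that bids $4a$ on $A$ and $a$ on $D\setminus A$ wins exactly $R$ in every case. Every conservative best response must therefore win exactly $R$ against each of the types (T1)–(T3).

- Type (T1) forces bids of at least $3a$ on $A$.
- Type (T2) forces bids of at most $2a$ on $D\setminus A$.
- Since $|A|<d$, every item is omitted by some set $R$ in (T3). This forces all bids to be at most $5a$.

Hence every conservative best response lies in her set. By Lemma 3.2, there is an item-perfect equilibrium supported on the sets.

**Welfare.** With probability at least $1-4\eta$, bidder $h$ and both challengers have their main types, and $g$ has the zero valuation. Then $h$ wins all of $D$, and the welfare is at most $q(1+\eta)$. Giving $h$ the extra items and each challenger her home set would yield $q+dw$. The welfare never exceeds $4d$, so
$$\frac{\mathrm{SW}}{\mathrm{OPT}}\le\frac{q(1+\eta)+16d\eta}{(1-4\eta)(q+dw)}\ \longrightarrow\ \frac q{q+d}\qquad\text{as }\eta\to0.$$

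Taking $q=1$ proves (a). Taking $q=d$ gives the ratio in (b), and it remains to check NOB. In this case $h$ is additive on $D$, bids conservatively, and wins no extra item. A main challenger's bids total at most $5ad<w$, and any nonempty subset of $D$ is worth at least $w$ to her. Additive types bid truthfully. So NOB always holds. ∎

In both equilibria, the challengers usually win nothing. They then bid at most $5a$ on items of marginal value $w$. Since $5a/w\to0$, no constant-factor form of no underbidding follows from trembles once the overlap is 2.

## 6 S2PA with XOS Valuations

### 6.1 XOS Valuations with Overlap 1

Lemma 2.2 and Corollary 4.1(b) give the following.

**Corollary 6.1.** *With XOS valuations and overlap 1, every item-perfect equilibrium satisfies $\mathrm{SW}\ge\frac12(\mathrm{OPT}-m\varepsilon)$.*

For tightness we use *tournament markets*. Take a tournament on $2r+1$ vertices in which every vertex has $r$ outgoing and $r$ incoming arcs. Bidders are vertices and items are arcs. Each bidder is interested in her incident arcs, so the overlap is 1. Let $A_i$ be the set of arcs leaving $i$. For a bundle of bidder $i$, let $x$ and $y$ count its outgoing and incoming arcs.

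**Example 6.1.** Let $r=2$, and give every bidder the XOS valuation $\max\{x,(2-\delta)y\}$, for a rational $\delta\in(0,1)$. In Lemma 4.1, $\bar b_{ij}$ is 1 on outgoing arcs and 0 on incoming arcs. A bundle therefore gives utility $\max\{x-y,(1-\delta)y\}$, which is uniquely maximized by $A_i$.

Each bidder gets value 2 in the resulting equilibrium, and would get $2(2-\delta)$ from her incoming arcs. Hence $\mathrm{SW}/\mathrm{OPT}\le1/(2-\delta)$.

### 6.2 XOS Valuations with Overlap 2

For XOS valuations, gaining one item can raise the marginal value of another. The next construction exploits this.

**Theorem 6.1.** *For every integer $r\ge6$, there is a market with XOS valuations, overlap 2 and $r(r+1)$ items that has, on arbitrarily fine grids, an item-perfect equilibrium with $\mathrm{SW}\le\frac3r\mathrm{OPT}$.*

*Proof.* Let $\alpha=1/(4r^2)$, and use any grid whose step divides $\alpha/2$. Let $\rho>0$ be small. Constants in $O(\cdot)$ depend only on $r$.

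**The market.** There are $r+1$ bidders, and an item $e_{ik}$ for every ordered pair $i\ne k$. Bidder $i$ is interested in her *home* items $e_{ik}$ and her *away* items $e_{ki}$, so the overlap is 2. Her main type is the maximum of these clauses:

- a *home clause*, with value 2 for each home item;
- an *away clause*, with value $r$ for each away item;
- for each $k\neq i$, a *pair clause*, with value $3r/2$ for each of $e_{ik}$ and $e_{ki}$.

She also has two rare additive types. Type C has probability $\rho^2$, and values home items at $\alpha$ and away items at $2r$. Type F has probability $\rho^3$, and values home items at 0 and away items at $r+1$.

**The bid sets.** Additive types bid truthfully. A main type uses conservative vectors that are at least $r+1$ on home items and at most $\alpha$ on away items. Bidder $i$ then faces the following prices.

| Type of opponent $k$ | Price of $e_{ik}$ | Price of $e_{ki}$ |
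|---|---|---|
| main | at most $\alpha$ | at least $r+1$ |
| C | $2r$ | $\alpha$ |
| F | $r+1$ | $0$ |

Fix a bidder $i$ of the main type. Call a bundle *regular* if it contains no item $e_{ki}$ for which $k$ has the main type. The *regret* of a bundle is the best utility of a regular bundle, at the realized prices, minus its own utility. Regret is $O(1)$ in absolute value, and is nonnegative for regular bundles.

Let $b^*$ bid $3r/2$ on home items and $\alpha/2$ on away items. Checking the clauses one by one gives the following.

1. *All opponents have the main type.* The best regular bundle is the set of home items, with utility at least $2r-\frac12$, and $b^*$ wins it. An irregular bundle has utility at most $2r-1$, so its regret is at least $\frac12$.

2. *Only $k$ is rare, and has type C.* The home items other than $e_{ik}$ maximize utility under the home clause, and give at least $2r-\frac52$. Under any other clause, a regular bundle gives at most $3r/2\le2r-3$. So $b^*$ has zero regret, and a regular bundle containing $e_{ki}$ has regret at least $\alpha$.

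3. *Only $k$ is rare, and has type F.* The best regular utility is $2r-1$, attained by $\{e_{ik},e_{ki}\}$. The vector $b^*$ wins this pair and all other home items, so its regret is at most $r\alpha$. A regular bundle without $e_{ik}$ has utility at most $2r-2$, so its regret is at least 1.

Two or more opponents are rare with probability $O(\rho^4)$. The expected regret of $b^*$ is therefore at most
$$r\rho^3\cdot r\alpha+O(\rho^4)=\rho^3/4+O(\rho^4).$$

Now let $b$ be a conservative vector outside the bid set. Let $\theta$ be the probability that $b$ wins an irregular bundle, given that all opponents have the main type. Given any other types of the opponents, this probability is at most $\theta$, since only main opponents can make a bundle irregular. By case 1, irregular outcomes contribute at least $\theta(\frac12-O(\rho^2))$ to the expected regret of $b$.

For some $k$, the vector $b$ either exceeds $\alpha$ on $e_{ki}$ or is below $r+1$ on $e_{ik}$. By case 2 or case 3, respectively, regular outcomes contribute at least
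$$(1-\theta)\,(1-O(\rho^2))\min\{\alpha\rho^2,\rho^3\}.$$
For small $\rho$, the expected regret of $b$ is thus at least $\theta/4+(1-\theta)\rho^3/2\ge\rho^3/2$. So $b$ is worse than $b^*$, and Lemma 3.2(ii) applies.

**Welfare.** With probability $1-O(\rho^2)$, all bidders have the main type. Each then wins her home items, of value $2r$, while her away items are worth at least $r^2$. Hence $\mathrm{SW}/\mathrm{OPT}\le2/r+O(\rho^2)$, which is at most $3/r$ for small $\rho$. ∎

## 7 S2PA with Subadditive Valuations

Theorem 4.1 holds for subadditive valuations, so with overlap 1 bids are still expected marginal values, up to the grid step. These marginal values, however, can sum to much more than the value of the bundle.

**Proposition 7.1.** *For every integer $r\ge2$, there is a full-information market with subadditive valuations and overlap 1 that has, on arbitrarily fine grids, an item-perfect equilibrium with $\mathrm{SW}\le\frac2r\mathrm{OPT}$.*

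*Proof.* Use the tournament market of Section 6.1. Give every bidder the valuation $\max\{f(x),y\}$, where $f(0)=0$, $f(x)=1$ for $0<x<r$, and $f(r)=2$. This is a maximum of two subadditive functions, and hence subadditive.

In Lemma 4.1, $\bar b_{ij}$ is 1 on outgoing arcs and 0 on incoming arcs. A bundle gives utility $\max\{f(x)-y,0\}$, which is uniquely maximized by $A_i$. Each bidder gets value 2 in the resulting equilibrium, while her incoming arcs are worth $r$. ∎
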